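# Beyond the Spline Rate for Generalized Histograms of Overlap $m\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized histogram of Delicado and del Río is a least squares combination of densities, at most $m$ of which are nonzero at any point. Its mean integrated squared error has order $n^{-2m/(2m+1)}$, and more smoothness does not help. We ask how much can be gained by using any other nonrandom family with the same overlap $m$, when the unknown density lives on $[0,1]$ and has $2m-1$ bounded continuous derivatives. For $m=1$ the rate cannot be improved. For $m=2$ the best worst-case rate is exactly $n^{-4/5}(\log n)^{-2/5}$. For every $m\ge3$ a power of $n$ is gained: we construct $N$ piecewise polynomial densities, with overlap $m$ and disconnected supports, whose span approximates with error $O(N^{-(4m-2)/3})$ instead of $O(N^{-m})$. This gives the rate $n^{-(8m-4)/(8m-1)}$. We also prove that the approximation order cannot exceed $\lfloor (m+1)^2/4\rfloor$, and that this order is attained on polynomials of degree $m$.

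**Key-words:** Approximation order, bounded overlap, frequency polygon, nonparametric density estimation, saturation, splines.

**JEL Classification:** C13, C14.

## 1 Introduction

Suppose that a density $f$ is to be estimated from independent observations $X_1,\dots,X_n$. A histogram gives the estimate at a point by reading one stored number, and a frequency polygon by reading two. Delicado and del Río (2003) continued this sequence with the estimators

$$\hat f(x)=\sum_j w_j\,\frac1h K^m\Big(\frac{x-c_j}{h}\Big),\tag{1}$$

where $K^m$ is the B-spline of order $m$, the $c_j$ form a grid of step $h$, and the weights minimize an empirical version of the integrated square error. Only $m$ terms in (1) are nonzero at any $x$. Thus an evaluation reads $m$ weights, and an observation changes $m$ of the sums from which the weights are computed. The bias has order $h^m$, and the best mean integrated squared error (MISE) has order $n^{-2m/(2m+1)}$.

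The refinements that we know of change the constant in this rate, or else use more terms. For $m=2$, Jones *et al.* (1998) and Dong and Zheng (2001) lower the constant of the frequency polygon of Scott (1985). Minnotte (1998) obtains faster rates from splines of higher degree. In approximation theory, Blu *et al.* (2001) find the best constant among generators of order $m$ supported on an interval of length $m$. Goujon *et al.* (2021) prove that the generators of a shift-invariant space need total support measure at least $m+1$ to reproduce the polynomials of degree $m$.

These results suggest that $m$ terms per point allow approximation order $m$ and no more. We show that this is true for $m=1$, fails by exactly one logarithm for $m=2$, and fails by a power for every $m\ge3$. For instance, on densities with nine continuous derivatives, five terms per point give the order for which splines need six. The new families do not reproduce the polynomials of degree $m$. They gain by using each weight on many separate intervals, in combination with different weights each time.

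Several of our ingredients come from other fields. Table entries are shared between arguments in the bipartite and multipartite methods of computer arithmetic (Das Sarma and Matula, 1995; de Dinechin and Tisserand, 2005), where the aim is to avoid multiplications. Recovering a value by restricting a polynomial to a curve of low degree goes back to Beaver and Feigenbaum (1990). Separating terms by powers of a large parameter is the device of approximate bilinear algorithms (Bini, 1980); see Jeong *et al.* (2021) for a related gain in coded computation. Our lower bound combines scales as in the priority encoding inequality of Albanese *et al.* (1996). To our knowledge, the approximation orders and the lower bound obtained here are new.

Section 2 defines the class of estimators and shows why disconnected supports are needed. Section 3 contains the constructions. Section 4 gives the lower bound and the rates for the MISE, and Section 5 discusses what remains open. All proofs are in the Appendix.

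## 2 A Family of Estimators with Bounded Overlap

We work on $[0,1]$. A *dictionary* of size $N$ is a nonrandom family $\Phi=(\varphi_1,\dots,\varphi_N)$ of square integrable probability densities. It has *overlap $m$* if, at almost every $x$, at most $m$ of the numbers $\varphi_j(x)$ are nonzero. The B-splines in (1), restricted to $[0,1]$ and renormalized, are an example.

We keep the criterion of Delicado and del Río. The *generalized histogram* $\hat f_\Phi$ is the function $g=\sum_j w_j\varphi_j$, with real weights, that minimizes

$$\int g^2-\frac2n\sum_{i=1}^n g(X_i).$$

Let $V$ be the span of $\Phi$, let $\Pi$ be the orthogonal projection on $V$, and let $(\chi_j)$ be an orthonormal basis of $V$. Completing squares gives $\hat f_\Phi=\sum_j\big(n^{-1}\sum_i\chi_j(X_i)\big)\chi_j$. Hence

$$\mathrm{MISE}_f(\hat f_\Phi)=\|f-\Pi f\|_2^2+\frac1n\Big(\int f\sum_j\chi_j^2-\|\Pi f\|_2^2\Big).\tag{2}$$

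If $V$ contains the constants, as it does in all our constructions, then $\hat f_\Phi$ integrates to one and the weights sum to one.

Let $\mathcal F_m$ be the set of densities $f\in C^{2m-1}[0,1]$ with $|f^{(i)}|\le1$ for $1\le i\le 2m-1$. These densities are bounded by 2, so the second term in (2) is at most $2N/n$. We study

$$E_m(N)=\inf_{\Phi}\ \sup_{f\in\mathcal F_m}\|f-\Pi f\|_2,\qquad R_m(n)=\inf_\Phi\ \sup_{f\in\mathcal F_m}\mathrm{MISE}_f(\hat f_\Phi).$$

Both infima are over dictionaries of overlap $m$. In the first the size is at most $N$, and in the second it is free.

Throughout, $c$ and $C$ are positive constants that depend only on $m$, unless we say otherwise. We write $P_D$ for the real polynomials of degree at most $D$. For $g(t)=\sum_l g_lt^l$ we put $\|g\|_*=\sum_l|g_l|$.

The following elementary fact explains why the usual families do not pass order $m$.

**Proposition 1** *Let $\Phi$ have size $N$ and overlap $m$. Suppose that each set $\{\varphi_j\ne0\}$ is, up to a null set, a union of at most $K$ intervals. Then, with $c$ depending on $m$ and $K$,*

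$$\sup_{f\in\mathcal F_m}\|f-\Pi f\|_2\ge cN^{-m},\qquad \sup_{f\in\mathcal F_m}\mathrm{MISE}_f(\hat f_\Phi)\ge c\,n^{-2m/(2m+1)}.$$

This covers B-splines with arbitrary knots, discontinuous piecewise polynomials, and the generators of Blu *et al.* (2001). To obtain a better rate, the number of components of the supports must grow.

## 3 Generalized Histograms with Shared Weights

### 3.1 The cases $m=1$ and $m=2$

For $m=1$ the ordinary histogram gives $E_1(N)\le 1/N$. We will see in Section 4 that this order is optimal.

For $m=2$, let $g$ be a quadratic with leading coefficient $g_2$. Fix a number $\gamma$, and store $g(w)-\gamma g_2$ at each node $w$. Linear interpolation between any two nodes $u<t<v$ has error

$$g_2\,\big[(t-u)(v-t)-\gamma\big]\tag{3}$$

at $t$. A polygon always uses the two nodes next to $t$. Instead, we take $\gamma$ large and choose the pair that makes (3) smallest. With nodes about one unit apart, a left node at distance $a$ from $t$ has a chance of about $\varepsilon/a$ of finding a partner for which the bracket is at most $\varepsilon$ in absolute value. The sum of these chances produces a logarithm.

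**Theorem 1** *For every $N\ge2$ there is a dictionary of at most $N$ piecewise linear densities, with overlap 2, such that*

$$\sup_{f\in\mathcal F_2}\|f-\Pi f\|_2\le \frac{C}{N^2\log N}.$$

### 3.2 The case of an arbitrary $m$

The construction has two parts. The first shows that $O(H)$ weights can imitate $H^s$ different interpolation rules, provided that the rules depend on their location through polynomials of suitable degrees.

**Proposition 2** *Let $1\le s\le m$ and $D\ge m$ be integers. Let $L_0(r),\dots,L_{m-1}(r)$ be linear functionals on $P_D$ that depend polynomially on $r$ and satisfy*

$$(s-1)\deg_r L_k\le k,\qquad k=0,\dots,m-1.\tag{4}$$

*Assume that their restrictions to $P_{m-1}$ are linearly independent for every $r\in[0,1]$. For $g\in P_D$, let $I_rg$ be the element of $P_{m-1}$ on which they take the same values as on $g$.*

*Then, for every integer $H\ge1$ and every $\eta>0$, there is a dictionary of overlap $m$ and size at most $CH$ with the following properties. Its members are piecewise polynomials of degree at most $m-1$. Its span contains $P_{m-1}$. For each $g\in P_D$, its span contains a function $g^*$ with*

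$$\big|g^*(t)-(I_{r(t)}g)(t)\big|\le\eta\|g\|_*\quad(0\le t<1),\qquad\text{where } r(t)=H^{-s}\lfloor H^st\rfloor .$$

The second part is a rule that uses all the degrees allowed by (4) when $s=2$.

**Proposition 3** *Let $m\ge2$. For $g\in P_{2m-2}$ and $k=0,\dots,m-1$, put*

$$L_k(r)g=\sum_{l=k}^{2k}\binom{k}{l-k}\binom{2m-1}{l}^{-1}r^{\,l-k}\,g_l.\tag{5}$$

*These functionals satisfy the assumptions of Proposition 2 with $s=2$. Moreover, for all $t,r\in[0,1]$,*

$$\big|g(t)-(I_rg)(t)\big|\le C\sum_{l=m}^{2m-2}|g_l|\,|t-r|^{2m-1-l}.\tag{6}$$

We apply both propositions in each bin of length $h=H^{-2}$. After rescaling the bin, the Taylor coefficients of $f$ satisfy $|g_l|\le h^l$ for $l\ge1$, and $|t-r(t)|\le h$. So every term in (6) is $O(h^{2m-1})$, while the total number of weights is $O(h^{-3/2})$.

**Theorem 2** *Let $m\ge3$. For every $N\ge1$ there is a dictionary of size at most $N$ and overlap $m$, consisting of piecewise polynomials of degree at most $m-1$, whose span $V$ satisfies*

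$$\sup_{f\in\mathcal F_m}\ \inf_{v\in V}\|f-v\|_{L^\infty[0,1]}\le C\,N^{-(4m-2)/3}.$$

**Example 1.** For $m=3$ the functionals (5) are, up to constant factors,

$$L_0g=g_0,\qquad L_1(r)g=2g_1+rg_2,\qquad L_2(r)g=g_2+2rg_3+2r^2g_4.$$

The interpolation errors for $t^3$ and $t^4$ are $t(t-r)^2$ and $t^3(t-r)+rt(t-r)^2$. Put $\tau=1/H$, take $B$ large, and form three tables indexed by multiples $a$ of $1/H$:

$$T(i,a)=L_2(a)+B(i-\tau)L_1(a)+B^2(i-\tau)^2L_0,\qquad i=0,1,2.$$

If $r=\alpha/H+\beta/H^2$, with digits $\alpha,\beta\in\{0,\dots,H-1\}$, we read table $i$ at $a=(\alpha+i\beta)/H$. The three entries are values of a quadratic in $i$. Its Taylor coefficients at $\tau$, divided by $1$, $B$ and $B^2$, are $L_2(r)$, $L_1(r)+O(1/B)$ and $L_0+O(1/B)$. Thus fewer than $6H$ stored numbers serve all $H^2$ values of $r$.

## 4 Asymptotic Behaviour

The next result holds for all dictionaries of overlap $m$, with no assumption on their supports or regularity. Define

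$$q_m=\Big\lfloor\frac{(m+1)^2}{4}\Big\rfloor=\max_{1\le k\le m}k(m+1-k),\qquad b_m=\sum_{k=1}^m\frac{k-1}{k}.$$

**Theorem 3** *Let $m\ge1$ and $N\ge2$. Every dictionary of overlap $m$ whose span has dimension at most $N$ satisfies*

$$\sup_{f\in\mathcal F_m\cap P_m}\|f-\Pi f\|_2\ge c\,\big(N(\log N)^{b_m}\big)^{-q_m}.$$

We have $(q_1,b_1)=(1,0)$ and $(q_2,b_2)=(2,1/2)$. Together with Section 3.1, this gives

$$E_1(N)\asymp N^{-1},\qquad E_2(N)\asymp (N^2\log N)^{-1}.$$

The leading bias term of (1) comes from the error on polynomials of degree $m$. On those polynomials the exponent in Theorem 3 is exact for every $m$.

**Proposition 4** *For all $m,N\ge1$ there is a dictionary of size at most $N$ and overlap $m$ such that $\|f-\Pi f\|_2\le CN^{-q_m}$ for all $f\in\mathcal F_m\cap P_m$.*

We can now state the rates of estimation.

**Theorem 4** *As $n\to\infty$, the smallest worst-case MISE over $\mathcal F_m$ of a generalized histogram of overlap $m$ behaves as follows.*

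*(i) $R_1(n)\asymp n^{-2/3}$.*

*(ii) $R_2(n)\asymp n^{-4/5}(\log n)^{-2/5}$.*

*(iii) For $m\ge3$,*

$$c\,\big(n(\log n)^{b_m}\big)^{-2q_m/(2q_m+1)}\ \le\ R_m(n)\ \le\ C\,n^{-(8m-4)/(8m-1)}.$$

Table 1 compares these exponents with those of the B-spline estimator.

| $m$ | B-splines | Attained here | Cannot be exceeded |
|---|---|---|---|
| 1 | 2/3 | 2/3 | 2/3 |
| 2 | 4/5 | 4/5, with factor $(\log n)^{-2/5}$ | 4/5, with factor $(\log n)^{-2/5}$ |
| 3 | 6/7 | 20/23 | 8/9 |
| 4 | 8/9 | 28/31 | 12/13 |
| 5 | 10/11 | 12/13 | 18/19 |

Table 1: Exponent $\theta$ in the worst-case MISE rate $n^{-\theta}$ over $\mathcal F_m$, for overlap $m$.

## 5 Some remarks and conclusions

For $m\ge2$, the saturation of (1) at $n^{-2m/(2m+1)}$ is not forced by its number of terms, by the degree of its pieces, or by the rule that selects its weights. Our estimators share all three features and converge faster on $\mathcal F_m$. Delicado and del Río found that their estimator with $m=2$ has a slightly larger asymptotic MISE than the Epanechnikov kernel estimator. By Theorem 4, two terms per point are enough to improve on the rate $n^{-4/5}$ that those two estimators share.

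The results have three limitations.

First, the lower bounds on $R_m(n)$ concern least squares weights and nonrandom dictionaries. They are not minimax bounds over all estimators. Theorem 3 itself applies to any way of choosing the weights of a fixed dictionary.

Second, we do not claim a practical advantage at moderate sample sizes. The new densities are discontinuous, and the estimates can be negative, as can those in (1). We count the weights read at a point, but not the work of locating them or of solving the normal equations. The large parameter $B$ also raises the numerical precision required.

Third, for $m\ge3$ we have not determined the best approximation order on $\mathcal F_m$. It lies between $(4m-2)/3$ and $q_m$, which for $m=3$ means between $10/3$ and $4$. By Proposition 4, any improvement of the exponent $q_m$ must use test densities outside $P_m$.

## Appendix: Proofs

We first recall two standard inequalities. Part (a) is due to Loomis and Whitney (1949). Part (b) is the Hardy–Littlewood inequality for measures (Rudin, 1987, Theorem 7.4).

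**Lemma 1** *(a) Let $\mathcal B$ be a finite set of $k$-tuples, $k\ge2$, and let $\pi_i$ delete the $i$-th entry. Then $|\mathcal B|^{k-1}\le\prod_{i=1}^k|\pi_i\mathcal B|$.*

*(b) Let $\mu$ be a finite positive measure on $\mathbb R$, and let $\mu^*(x)=\sup_{\rho>0}\mu([x-\rho,x+\rho])/(2\rho)$. For $y>0$, the set $\{\mu^*>y\}$ has Lebesgue measure at most $3\mu(\mathbb R)/y$.*

The *Wronskian* of a space $U$ of polynomials is the Wronskian determinant of a basis, defined up to a nonzero factor. Take a basis with degrees $d_1<\dots<d_j$. The leading coefficient of its Wronskian is a nonzero multiple of the Vandermonde determinant of the $d_i$, and the degree is $\sum_i(d_i-i+1)$. So the Wronskian is never identically zero, and it is constant only when $U=P_{j-1}$.

Bounds for zeros through Wronskians are classical (see Voorhoeve and van der Poorten, 1975). We need the following local form.

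**Lemma 2** *There is $\Lambda=\Lambda(m)\ge1$ with the following property. Let $U\subset P_m$ have dimension $j$, where $1\le j\le m$, and let $x\in\mathbb R$ and $\sigma>0$. Suppose that some nonzero $p\in U$ has at least $j$ complex zeros, counted with multiplicity, within distance $\sigma$ of $x$. Then the Wronskian of $U$ has a complex zero within distance $\Lambda\sigma$ of $x$.*

*Proof.* An affine change of variable reduces the statement to $x=0$, $\sigma=1$. If it fails, then for some $j$ there are spaces $U_\nu$ and polynomials $p_\nu\in U_\nu$ with $\|p_\nu\|_*=1$, such that $p_\nu$ has $j$ zeros in the closed unit disc and the Wronskian of $U_\nu$ has no zero of modulus at most $\nu$.

Choose bases of the $U_\nu$ with orthonormal coefficient vectors. Pass to a subsequence along which these bases, the $p_\nu$ and the $j$ zeros converge. The limit space $U$ has dimension $j$. Its Wronskian has no zeros by Hurwitz's theorem, so $U=P_{j-1}$. But $U$ contains a nonzero polynomial with $j$ zeros, a contradiction. □

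All our lower bounds use the test densities

$$f_0=1,\qquad f_l(x)=1+\frac{1}{2\,l!}\Big(x^l-\frac1{l+1}\Big),\quad l=1,\dots,m.$$

They belong to $\mathcal F_m$, are at least $1/2$, and form a basis of $P_m$. Given a dictionary, let $e$ be the pointwise maximum of the functions $|x^l-\Pi x^l|$, $0\le l\le m$. Then

$$|p-\Pi p|\le\|p\|_*\,e\quad(p\in P_m),\qquad \max_l\|f_l-\Pi f_l\|_2\ge c\|e\|_2.\tag{7}$$

Since $\|f_l\|_2^2\le2$, formula (2) also gives

$$\max_l\ \mathrm{MISE}_{f_l}(\hat f_\Phi)\ \ge\ c\|e\|_2^2+\frac{(\dim V-4)_+}{2n}.\tag{8}$$

In proving lower bounds we may replace $\Phi$ by a subfamily that is a basis of $V$. This preserves $V$, the estimator and the bound on the overlap.

**Proposition 1:** We may assume that $N=\dim V$. The endpoints of the supports divide $[0,1]$ into at most $2KN+1$ intervals $J$. On each of them, the restriction of $V$ has dimension at most $m$. Hence some $p\in P_m$ with $\|p\|_*=1$ is orthogonal to $V$ in $L^2(J)$. By (7),

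$$\int_Je^2\ge\int_J(p-\Pi p)^2\ge\int_Jp^2\ge c|J|^{2m+1}.$$

The last inequality follows by rescaling $J$ to $[0,1]$ and using the equivalence of norms on $P_m$. Summing over $J$ and using convexity, we get $\|e\|_2^2\ge c(2KN+1)^{-2m}$. The first claim follows from (7). The second follows by minimizing the right side of (8) over $N$. □

**Theorem 1:** Let $A\ge2$ be an integer, and put $H=A^2$, $\gamma=2H$ and $\ell=\sum_{a=1}^A(a+1)^{-1}$. We first work on $[0,H)$.

*Choice of the nodes.* The left nodes are the integers from $-A$ to $H-2$. The right nodes are independent random points, one uniformly distributed in each cell $[i,i+1)$, $0\le i<3H$. There are at most $5H$ nodes in all.

Fix $t\in[0,H)$. For $a=1,\dots,A$, set

$$u_a=\lfloor t\rfloor-a,\qquad y_a=t-u_a\in[a,a+1),\qquad \xi_a=t+\gamma/y_a .$$

Then $t+1<\xi_a<3H$. Let $v_a$ be the right node in the cell that contains $\xi_a$. We have $u_a<t<v_a$ and

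$$(t-u_a)(v_a-t)-\gamma=y_a(v_a-\xi_a).$$

For $a<A$,

$$\xi_a-\xi_{a+1}=\frac{\gamma}{y_a(y_a+1)}>\frac{2A^2}{A(A+1)}\ge1.$$

So the $\xi_a$ lie in different cells, and $v_1,\dots,v_A$ are independent.

Put $\Delta(t)=\min_a y_a|v_a-\xi_a|$. The choice $a=1$ shows that $\Delta(t)<2$. For $0\le\varepsilon\le2$, the event $y_a|v_a-\xi_a|\le\varepsilon$ has probability at least $\min(1,\varepsilon/y_a)\ge\varepsilon/(a+1)$. Therefore $\Pr(\Delta(t)>\varepsilon)\le \exp(-\varepsilon\ell)$ for all $\varepsilon\ge0$, and $\mathbb E\,\Delta(t)^2\le2/\ell^2$. By Fubini's theorem we can fix the right nodes so that

$$\frac1H\int_0^H\Delta(t)^2\,dt\le\frac2{\ell^2}.\tag{9}$$

*The dictionary.* At each $t$, let $(u,v)=(u_a,v_a)$ for the smallest $a$ that attains $\Delta(t)$. This pair is piecewise constant in $t$, because it is found by comparing finitely many piecewise polynomials. Define

$$\varphi_u(t)=\frac{v-t}{v-u},\qquad \varphi_v(t)=\frac{t-u}{v-u},$$

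and put $\varphi_w(t)=0$ for every other node $w$. These functions are nonnegative and piecewise linear, they have overlap 2, and they sum to one. By (3), every $g\in P_2$ satisfies

$$\Big|\sum_w\big(g(w)-\gamma g_2\big)\varphi_w(t)-g(t)\Big|=|g_2|\,\Delta(t).\tag{10}$$

Divide $[0,1)$ into bins of length $h=H^{-3}$. Copy the functions $\varphi_w$ to each bin $[x_0,x_0+h)$ through $x=x_0+ht/H$, and extend them by zero. Discard those that vanish almost everywhere, and normalize the rest. The resulting dictionary has size at most $5H^4$.

Let $f\in\mathcal F_2$. On each bin, its quadratic Taylor polynomial at $x_0$ has error at most $h^3$. In the variable $t$, this polynomial has $|g_2|\le(h/H)^2$. By (9) and (10),

$$\|f-\Pi f\|_2\le \sqrt2\,H^{-8}/\ell+H^{-9}\le CH^{-8}/\log H.$$

Take the largest $A$ with $5A^8\le N$. Here and below, bounded values of $N$ are covered by the dictionary $\{1\}$ and a larger $C$. □

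**Proposition 2:** Put $\tau=1/H$. Each $r\in\{0,H^{-s},\dots,1-H^{-s}\}$ has an expansion $r=\sum_{l<s}\alpha_lH^{-l-1}$ with digits $\alpha_l\in\{0,\dots,H-1\}$. Define

$$z_r(\lambda)=\frac1H\sum_{l=0}^{s-1}\alpha_l\lambda^l,\qquad\text{so that}\quad z_r(\tau)=r.$$

For $i=0,\dots,m-1$, the value $z_r(i)$ lies in $\mathcal A=H^{-1}\mathbb Z\cap[0,m^m]$, a set with at most $CH$ elements.

For $B\ge1$, define functionals on $P_D$ by

$$T(\lambda,a)=\sum_{k=0}^{m-1}B^k(\lambda-\tau)^kL_{m-1-k}(a).$$

By (4), the map $\lambda\mapsto T(\lambda,z_r(\lambda))$ is a polynomial of degree at most $m-1$. Hence its $m$ values

$$T(i,z_r(i)),\qquad i=0,\dots,m-1,\tag{11}$$

span the same space of functionals as its $m$ Taylor coefficients at $\tau$. Only the summands with index at most $k$ contribute to the coefficient of $(\lambda-\tau)^k$. After division by $B^k$, that coefficient is

$$L_{m-1-k}(r)+O(1/B).$$

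So the space spanned by (11) has a spanning system that converges to $L_0(r),\dots,L_{m-1}(r)$ as $B\to\infty$. For large $B$, the functionals (11) are therefore independent on $P_{m-1}$, and the interpolation operator $\tilde I_r:P_D\to P_{m-1}$ that they define converges to $I_r$. There are finitely many $r$, so we can fix $B$ such that

$$\|\tilde I_rg-I_rg\|_*\le\eta\|g\|_*\qquad\text{for all } r \text{ and all } g\in P_D.$$

Let $\psi_{r,0},\dots,\psi_{r,m-1}$ be the basis of $P_{m-1}$ dual to (11). For $0\le i<m$ and $a\in\mathcal A$, define

$$\varphi_{i,a}(t)=\begin{cases}\psi_{r(t),i}(t)&\text{if } z_{r(t)}(i)=a,\\ 0&\text{otherwise.}\end{cases}$$

For each $t$ and each $i$, at most one $a$ gives a nonzero value. So this family has overlap $m$. The function

$$g^*=\sum_{i,a}\big(T(i,a)g\big)\,\varphi_{i,a}$$

satisfies $g^*(t)=(\tilde I_{r(t)}g)(t)$. This gives the required error bound, and $g^*=g$ when $g\in P_{m-1}$.

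Finally, replace each $\varphi_{i,a}$ by its positive and negative parts, discard the zero functions, and normalize the rest to be densities. The size at most doubles, the overlap is unchanged, and the span can only grow. □

**Proposition 3:** The functional $L_k(r)$ has degree $k$ in $r$, so (4) holds with $s=2$. The matrix $(L_k(r)t^l)_{0\le k,l<m}$ is triangular, with nonzero diagonal entries that do not depend on $r$. Thus $I_r$ is defined for every real $r$ and depends polynomially on $r$.

Put $d=2m-1$. Fix $r\ne0$, and let $p\in P_{2m-2}$ be annihilated by all the $L_k(r)$. We claim that

$$p(t)=\sum_i p_i\,t^i\Big(\frac{t-r}{r}\Big)^{d-i}.\tag{12}$$

Define a linear functional $\mathcal L$ on the polynomials of degree at most $d$ in a variable $y$ by $\mathcal L(y^i)=p_i/\binom di$, with $p_d=0$. The binomial theorem gives

$$\mathcal L\big(y^k(1+ry)^k\big)=L_k(r)p=0\quad(k<m),\qquad \mathcal L\big((a+ty)^d\big)=\sum_ip_it^ia^{d-i}.$$

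Consider

$$Q(y)=(1+ty)^d-\Big(\frac{t-r}{r}+ty\Big)^d.$$

The reflection $y\mapsto-1/r-y$ sends each of the two linear expressions to the negative of the other. Since $d$ is odd, it leaves $Q$ unchanged. So $Q$ is a polynomial in $(y+1/(2r))^2$, and hence in $y(1+ry)$. Its degree in $y(1+ry)$ is at most $m-1$, because its degree in $y$ is at most $2m-1$. Therefore $\mathcal L(Q)=0$, which is (12).

Now take $p=t^l-I_rt^l$, with $m\le l\le2m-2$. This polynomial has degree $l$, so (12) shows that it is divisible by $(t-r)^{d-l}$. Its $t$-derivatives of order less than $d-l$ thus vanish at $t=r$ for all $r\ne0$. They are polynomials in $(t,r)$, so they also vanish at $t=r=0$. Taylor's formula gives $|p(t)|\le C|t-r|^{d-l}$ for $t,r\in[0,1]$. Since $I_r$ is the identity on $P_{m-1}$, (6) follows by linearity. □

**Theorem 2:** Let $H\ge1$ be an integer, and put $h=H^{-2}$. Apply Proposition 2 to the functionals (5), with $s=2$ and $\eta=h^{2m-1}$. Place a rescaled and renormalized copy of the resulting dictionary in each of the $H^2$ bins $[x_0,x_0+h)$. The union has overlap $m$ and size at most $CH^3$.

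Let $f\in\mathcal F_m$. On a given bin, put

$$g(t)=\sum_{l=0}^{2m-2}\frac{f^{(l)}(x_0)}{l!}\,h^lt^l.$$

Then $|f(x_0+ht)-g(t)|\le h^{2m-1}$ for $0\le t<1$. Also $\|g\|_*\le C$, and $|g_l|\le h^l$ for $l\ge1$. Since $|t-r(t)|\le h$, Propositions 2 and 3 give

$$|f(x_0+ht)-g^*(t)|\le h^{2m-1}+C\sum_{l=m}^{2m-2}h^l\,h^{2m-1-l}+C\eta\le CH^{-(4m-2)}.$$

Choose $H$ of order $N^{1/3}$ so that the size is at most $N$. □

**Theorem 3:** Write $q=q_m$ and $b=b_m$. We may assume that $\Phi$ is a basis of $V$. For $p\in P_m$, write $\Pi p=\sum_j\omega_j(p)\varphi_j$. Add the $m+1$ coefficient functionals of $P_m$ to the list of the $\omega_j$. The enlarged list has at most $M=N+m+1$ members and spans the dual of $P_m$.

Call an ordered tuple of indices *independent* if its functionals are linearly independent. For an independent $k$-tuple $T$, with $1\le k\le m$, let $U_T\subset P_m$ be their common kernel. It has dimension $m+1-k$. Let $Z_T$ consist of the point 0 and the complex zeros of the Wronskian of $U_T$. Then $|Z_T|\le C$. For an independent $m$-tuple $S$, choose $p_S\in U_S$ with $\|p_S\|_*=1$.

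We will find a set $G\subset[0,1)$ of measure at least $1/2$ such that

$$|p_S(x)|\ge c\,\big(M(\log M)^b\big)^{-q}\quad\text{for all } x\in G \text{ and all independent } m\text{-tuples } S.\tag{13}$$

This suffices. At almost every $x$, the at most $m$ functionals $\omega_j$ with $\varphi_j(x)\ne0$ lie in the span of some independent $m$-tuple $S$. For this $S$ we have $(\Pi p_S)(x)=0$, so $e(x)\ge|p_S(x)|$ by (7). Integrating over $G$ and using (7) again proves the theorem.

*Scales of the zeros.* The polynomials $p_S$ have at most $mM^m$ zeros in all. Remove from $[0,1)$ the points within distance $\rho=1/(8mM^m)$ of one of these zeros. This removes measure at most $1/4$. Let $\Sigma$ be the set of numbers $2^{-i}\ge\rho$ with $i\ge0$ an integer, and put $\ell=|\Sigma|\le C\log M$.

Fix a remaining point $x$ and an independent $m$-tuple $S$. List the numbers $\min(1,|x-\zeta|)$, where $\zeta$ runs over the zeros of $p_S$ with multiplicity. Add ones, if necessary, to obtain $m$ numbers. Round each up to a power of two and arrange them as

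$$1\ge\sigma_1\ge\dots\ge\sigma_m,\qquad\sigma_k\in\Sigma.$$

For $x\in[0,1]$ and any complex $\zeta$, we have $|x-\zeta|\ge\frac13(1+|\zeta|)\min(1,|x-\zeta|)$. Also, $\|p_S\|_*$ is at most the modulus of the leading coefficient times $\prod_\zeta(1+|\zeta|)$. Consequently,

$$|p_S(x)|\ge6^{-m}\sigma_1\cdots\sigma_m.\tag{14}$$

Moreover, every subtuple $T$ of $S$ of length $k$ satisfies

$$\operatorname{dist}(x,Z_T)\le\Lambda\sigma_k.\tag{15}$$

If $\sigma_k=1$, this holds because $0\in Z_T$. If $\sigma_k<1$, then $p_S\in U_T$ has at least $m+1-k$ zeros within distance $\sigma_k$ of $x$, and Lemma 2 applies.

*Counting tuples.* Now let $x\in[0,1)$ and $\sigma_1\ge\dots\ge\sigma_k$ in $\Sigma$ be arbitrary. Let $J(x,\sigma)$ be the half-open dyadic interval of length $\sigma$ that contains $x$. Define $\mathcal T_k=\mathcal T_k(x;\sigma_1,\dots,\sigma_k)$ as the set of independent $k$-tuples such that, for every $1\le i\le k$, each subtuple $T$ of length $i$ satisfies

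$$\operatorname{dist}\big(J(x,\sigma_i),Z_T\big)\le\Lambda\sigma_i.$$

This set depends on $x$ only through $J(x,\sigma_k)$. Put $u_k=|\mathcal T_k|^{1/k}$, $u_0=M$ and $\sigma_0=1$.

Fix $k$, the scales $\sigma_1,\dots,\sigma_{k-1}$, and a dyadic interval $J$ of length $\sigma_{k-1}$. Then $u_{k-1}$ is the same for all $x\in J$. If $k=1$, let $\mathcal B$ be the set of all independent 1-tuples. If $k\ge2$, let $\mathcal B$ be the set of independent $k$-tuples that give a member of $\mathcal T_{k-1}$ whenever one entry is deleted. In both cases $|\mathcal B|\le u_{k-1}^k$; for $k\ge2$ this is Lemma 1(a).

Let $\mu$ be the measure that has, for each $T\in\mathcal B$, a unit mass at the real part of each point of $Z_T$. Then $\mu(\mathbb R)\le Cu_{k-1}^k$. For every $x\in J$ and every $\sigma_k\le\sigma_{k-1}$ in $\Sigma$, we have $\mathcal T_k\subset\mathcal B$. Each member of $\mathcal T_k$ contributes a unit mass within distance $(\Lambda+1)\sigma_k$ of $x$. Hence

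$$u_k^k\le2(\Lambda+1)\,\sigma_k\,\mu^*(x).$$

By Lemma 1(b), $\mu^*(x)\le12m\,\ell^{k-1}\mu(\mathbb R)/|J|$ outside a set of measure at most $|J|/(4m\ell^{k-1})$. Remove this set from $J$. At the remaining points of $J$, simultaneously for all $\sigma_k$,

$$u_k\le C\,\ell^{(k-1)/k}\Big(\frac{\sigma_k}{\sigma_{k-1}}\Big)^{1/k}u_{k-1}.\tag{16}$$

Do this for all $J$, for each of the at most $\ell^{k-1}$ choices of $\sigma_1,\dots,\sigma_{k-1}$, and for $k=1,\dots,m$. The measure removed is at most $1/4$. Let $G$ be the set left after both removals.

*Conclusion.* Let $x\in G$, let $S$ be an independent $m$-tuple, and take the scales given by the zeros of $p_S$. By (15), $S\in\mathcal T_m$, so $u_m\ge1$. Applying (16) for $k=m,\dots,1$ gives

$$1\le CM\ell^{\,b}\prod_{k=1}^m\Big(\frac{\sigma_k}{\sigma_{k-1}}\Big)^{1/k}.$$

Each ratio is at most one, and $m+1-k\le q/k$. Therefore

$$\sigma_1\cdots\sigma_m=\prod_{k=1}^m\Big(\frac{\sigma_k}{\sigma_{k-1}}\Big)^{m+1-k}\ge\prod_{k=1}^m\Big(\frac{\sigma_k}{\sigma_{k-1}}\Big)^{q/k}\ge\big(CM\ell^{\,b}\big)^{-q}.$$

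Together with (14), this proves (13). □

**Proposition 4:** Put $j=\lfloor(m+1)/2\rfloor$ and $s=m+1-j$, so that $js=q_m$. On $P_m$ define

$$L_k(r)g=\begin{cases}g_k,&0\le k<m-j,\\ (m-k)\,g_k+(k+1-m+j)\,r\,g_{k+1},&m-j\le k<m.\end{cases}$$

Condition (4) holds because $s-1=m-j$. On $P_{m-1}$ the system is triangular with nonzero diagonal.

The identity $(j-i)\binom ji=(i+1)\binom j{i+1}$ shows that every $L_k(r)$ annihilates the monic polynomial $t^{m-j}(t-r)^j$. Hence

$$g(t)-(I_rg)(t)=g_m\,t^{m-j}(t-r)^j\qquad(g\in P_m).$$

At $r=r(t)$, the right side has modulus at most $|g_m|H^{-q_m}$. Apply Proposition 2 with $D=m$, $\eta=H^{-q_m}$ and $H$ of order $N$, and note that $\|f\|_*\le C$ on $\mathcal F_m\cap P_m$. □

**Theorem 4:** By (2), $R_m(n)\le E_m(N)^2+2N/n$ for every $N$. The upper bounds follow from these choices:

- for $m=1$, the histogram with $N\asymp n^{1/3}$;
- for $m=2$, Theorem 1 with $N\asymp n^{1/5}(\log n)^{-2/5}$;
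- for $m\ge3$, Theorem 2 with $N\asymp n^{3/(8m-1)}$.

For the lower bounds, write $q=q_m$ and $b=b_m$, and put

$$N_0=\Big\lceil\big(n(\log n)^{-2qb}\big)^{1/(2q+1)}\Big\rceil.$$

Let $n$ be large, and consider any dictionary of overlap $m$. If $\dim V>N_0$, then (8) shows that its worst-case MISE is at least $cN_0/n$. If $\dim V\le N_0$, then Theorem 3 shows that its worst-case squared bias is at least

$$c\,N_0^{-2q}(\log n)^{-2qb}\ge cN_0/n.$$

Since $N_0/n\asymp\big(n(\log n)^b\big)^{-2q/(2q+1)}$, all three lower bounds follow. □
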